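# Private Computation and Non-Extractable Randomness: An Honest-Majority Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether secure multiparty computation needs a source of randomness from which nearly uniform bits can be deterministically extracted. Encryption of long messages does [BD07], secret sharing does not [Agg26], and both imply a weak form of extraction [DY15]. We answer the question for information-theoretic computation of deterministic functions by a fixed number $m$ of semi-honest parties over private channels. All randomness in the system is one sample from the source.

- With an honest majority, extraction is unnecessary. For every $\gamma\in(0,1)$ we give an explicit family of $\gamma$-Santha-Vazirani distributions on which every one-bit extractor has bias at least $\gamma 2^{-O(m^3)}$, whatever the sample length. Yet every circuit can be evaluated with *perfect* privacy from this family, in polynomial time, without setup, and with a sample linear in the circuit size.
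- Without an honest majority, extraction is necessary, even given a trusted dealer. If a source of polynomial sample length supports private computation of $b$-bit disjointness, then nearly $b$ almost uniform bits can be extracted from it.
- Some bound on the sample length is needed in the second result. Given a dealer and a long enough sample, every fixed function can be computed with perfect privacy against all coalitions, from a source on which every extractor has bias close to 1.

For general adversary structures, the boundary between the first two results is exactly the $Q^2$ condition.

**Keywords:** imperfect randomness, Santha-Vazirani sources, randomness extraction, secure multiparty computation, honest majority, quorums

## 1 Introduction

Cryptographic protocols are usually analyzed under the assumption that their coins are uniform. A more cautious model says only that the coins follow some unknown member of a family of distributions, called a *source*. If one deterministic function turns every member into nearly uniform bits, the source is *extractable*, and the usual analysis can be applied to the extracted bits. Many sources are not extractable. The classical example is the $\gamma$-Santha-Vazirani (SV) source [SV86], where each bit has bias at most $\gamma$ given the earlier ones. No function of the sample reduces this bias, however long the sample is.

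**DOES PRIVACY FORCE EXTRACTION?** There is substantial evidence that it does. SV sources are insufficient for encryption [MP90], and for commitment, secret sharing and two-party computation [DOPS04]. Bosley and Dodis [BD07] proved that every $n$-bit source which supports encryption of noticeably more than $\log n$ bits is extractable. Dodis and Yao [DY15] gave a common framework for many such impossibility results. They showed that even one-bit privacy primitives yield a *weak* extractor, which is allowed to fail. They took this as support for the view that privacy is essentially confined to extractable sources.

The known exceptions are specific primitives. Very short messages can be encrypted without extraction [DS02,BD07], and a bit can be shared using a source that does not allow it to be encrypted [DPP06]. Sharing long secrets forces extraction if the scheme is leakage-resilient or non-malleable [ACOR22]. Recently Aggarwal [Agg26] showed that ordinary sharing does not. His 2-out-of-2 scheme is perfectly private for a source on which every extractor has bias at least $1/3$, and he has similar results for 2-out-of-$m$ and $m$-out-of-$m$ sharing.

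**WHAT ABOUT SECURE COMPUTATION?** With uniform coins, semi-honest parties can compute every function with perfect privacy when fewer than half of them collude [BGW88,CCD88]. It is not clear whether this task should behave like secret sharing or like encryption. The standard protocols are built from secret sharing, but they use fresh sharings at every multiplication gate. Running Aggarwal's scheme on many independent samples gives no separation, since the XOR of one moderately biased bit from each sample is nearly uniform. Earlier positive results on distributed computing with weak coins [GSV05,KLRZ08,KLR09] assume independent sources and proceed by extracting from them.

**OUR RESULTS IN BRIEF.** We consider a fixed number $m$ of semi-honest parties, connected by private channels and computing a deterministic function. Up to $t$ of them collude. We show the following.

1. If $t<m/2$, there is a sub-family of the SV source which supports efficient and perfectly private evaluation of all circuits. Every extractor for it has bias at least a constant depending only on $m$ and $\gamma$ (Theorem 1).
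2. If $t\ge m/2$, every source of polynomial sample length that supports private computation of disjointness is extractable, even if a dealer may preprocess the sample (Theorem 2).
3. If there is a dealer and the sample length is unrestricted, no fixed function forces extraction, for any $t$ (Theorem 3).

Thus the boundary that decides whether general private computation is possible without setup also decides whether it can do without extractable randomness. To our knowledge, Result (1) is the first separation of general secure computation from extraction.

### 1.1 Our Results in More Detail

The main work is in Result (1). We split the sample into a long part $\rho$ and a part $\pi$ of constant length. The string $\rho$ supplies all masks and shares, while $\pi$ only decides who talks to whom. Our protocol is private in two senses.

The first is the usual one: it is perfectly private when $(\pi,\rho)$ is uniform. The second holds for *every fixed* $\rho$, so that the masks hide nothing. There are integer weights $\sigma(\pi)$, of both signs and summing to 1, such that the $\sigma$-weighted average of a coalition's view depends only on its own inputs and outputs.

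Perfect privacy is a linear condition on the distribution of the sample. We may therefore add a small multiple of $\sigma$ to the uniform distribution, with a different coefficient for each $\rho$, and privacy remains perfect. Because the weights are integers, this freedom suffices to bias every extractor.

This way of building a source and defeating extractors generalizes Aggarwal's parity argument [Agg26]. In our language, his $m$-out-of-$m$ scheme gives weight $(-1)^{|Q|+1}$ to each nonempty set $Q$ of parties whose shares depend on the secret. Our contribution is a protocol that has both kinds of privacy for arbitrary circuits. It must overcome two obstacles that do not arise in secret sharing.

First, $\pi$ must have constant length. A fresh signed choice at every gate would make our bound on the bias exponentially small in the circuit size. Second, under $\sigma$ every coalition must appear to receive nothing but its outputs, although for each actual $\pi$ somebody evaluates the circuit.

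We let each party *delegate* the computation of its output along paths of distinct parties. A path ends as soon as its members cannot all be corrupt, and its last party evaluates the circuit with the help of a quorum. The weights cancel every execution in which an outsider delegates to the coalition or asks it for help. In the remaining executions, a path that reaches the coalition lies entirely inside it. Such a path has not yet ended, so no coalition member evaluates anything.

Result (2) is a short reduction to the argument of [BD07]. If two coalitions cover all parties, the messages between them form an encryption of a long message. Result (3) combines the one-bit keys of Dodis and Spencer [DS02] with a Ramsey argument.

All three results are proved for general adversary structures. The constant bias in Result (1) is small, and we have not optimized it. We do not treat malicious parties.

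## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\overline T=[m]\setminus T$. Logarithms are base 2, $U_n$ is uniform on $\{0,1\}^n$, and $\mathrm{SD}$ is statistical distance. A *source* $\mathcal R_n$ is a family of distributions on $\{0,1\}^n$. The source $\mathcal{SV}(\gamma,n)$ consists of the distributions in which every bit, given any values of the earlier bits, equals 1 with probability in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$.

**Definition 1.** The *bias* of $\mathrm{Ext}:\{0,1\}^n\to\{0,1\}$ on $\mathcal R_n$ is
$$\sup_{R\in\mathcal R_n}\big|\Pr[\mathrm{Ext}(R)=1]-\Pr[\mathrm{Ext}(R)=0]\big|.$$

Extractors see the entire sample and need not be efficient.

We consider $m\ge2$ parties who communicate over private channels in a fixed number of synchronous rounds. Party $i$ has input $x_i$ and should output $f_i(x)$, where $x=(x_1,\dots,x_m)$. Inputs and outputs are bit strings of fixed lengths. For $T\subseteq[m]$, let $x_T$ and $f_T(x)$ be the inputs and outputs of $T$.

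The parties are deterministic, and the only randomness is one sample $r\in\{0,1\}^n$. In a *plain* protocol, $r$ is divided into $m$ disjoint tapes, one for each party. In a protocol *with a dealer*, party $i$ receives an arbitrary fixed function $D_i(r)$, which does not depend on the inputs. Plain protocols are a special case. We always require correct outputs for all $x$ and all $r$.

The view $\mathrm{View}_T(x;r)$ consists of $x_T$, the tapes or dealt strings of $T$, and all messages received by $T$, with their senders and rounds.

An *adversary structure* $\mathcal A$ is a nonempty family of subsets of $[m]$ that is closed under taking subsets. It is $Q^2$ if no two of its members, equal or not, have union $[m]$ [HM00]. The family of sets of size at most $t$ is $Q^2$ exactly when $t<m/2$.

**Definition 2.** A protocol for $f$ is $(\mathcal R_n,\mathcal A,\delta)$-*private* if
$$\mathrm{SD}\big(\mathrm{View}_T(x;R),\mathrm{View}_T(x';R)\big)\le\delta$$
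for all $R\in\mathcal R_n$, all $T\in\mathcal A$, and all $x,x'$ with $x_T=x'_T$ and $f_T(x)=f_T(x')$. When $\delta=0$, privacy is *perfect*.

As in [BD07,DY15,Agg26], the protocol does not know $R$, while the distribution of the view may depend on $R$.

Our circuits have arbitrary two-input Boolean gates, and their size counts input wires and gates. We use one standard result.

**Fact 1** ([HM00,Mau06]). *If $\mathcal A$ is $Q^2$, every function with a circuit of size $s$ has a plain protocol that is perfectly private against $\mathcal A$ when the tapes are uniform. For fixed $m$, it runs in time polynomial in $s$ and uses $O(s)$ random bits.*

## 3 Signed Quorums and a Non-Extractable Source

In this section and the next, $\mathcal A$ is a $Q^2$ structure. We first define integer weights on sets of parties, then use them to define the source, and finally show that the source is not extractable.

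Call $Q\subseteq[m]$ a *quorum* if $\overline Q\in\mathcal A$. Supersets of quorums are quorums. By the $Q^2$ condition, any two quorums intersect, and no quorum is contained in a member of $\mathcal A$.

**Definition 3.** The *weight* of $Q\subseteq[m]$ is
$$w(Q)=\sum_{Q'\subseteq Q,\ Q'\text{ a quorum}}(-1)^{|Q\setminus Q'|}.$$

Thus $w(Q)$ is an integer, $|w(Q)|\le2^m$, and $w(Q)=0$ unless $Q$ is a quorum. Informally, a quorum "drawn according to $w$" appears to every coalition to avoid that coalition.

**Lemma 1.** *For every $T\in\mathcal A$ and every real function $\varphi$ on the subsets of $T$,*
$$\sum_{Q\subseteq[m]} w(Q)\,\varphi(Q\cap T)=\varphi(\emptyset).$$
*In particular, $\sum_Qw(Q)=1$.*

*Proof.* By Möbius inversion, $\sum_{Q\subseteq F}w(Q)=1$ whenever $F$ is a quorum. The functions $\varphi_B(X)=\mathbf 1[X\subseteq B]$, for $B\subseteq T$, span all functions on the subsets of $T$, so it suffices to check these. For $\varphi_B$, the left side is $\sum_{Q\subseteq B\cup\overline T}w(Q)$. This equals $1=\varphi_B(\emptyset)$ because $B\cup\overline T$ is a quorum. $\square$

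Fix $0<\gamma<1$ and an integer $\ell\ge1$, and put
$$c=m^2(m+1),\qquad n=c+m\ell,\qquad \theta=\gamma\,4^{-c}.$$
The tape of party $i$ is $(\pi_i,\rho_i)$. Here $\rho_i$ has $\ell$ bits, and $\pi_i$ lists $m+1$ subsets $Q_{i,0},\dots,Q_{i,m}$ of $[m]$, using $m$ bits for each. We call $Q_{i,k}$ a *selector of level $k$*. We write the whole sample as $r=(\pi,\rho)$, where $\pi$ has $c$ bits. Let
$$\sigma(\pi)=\prod_{i=1}^m\prod_{k=0}^m w(Q_{i,k}).$$
Then $\sigma$ is integer-valued, $\sum_\pi\sigma(\pi)=1$, and $|\sigma(\pi)|\le2^c$.

**Definition 4.** For $g:\{0,1\}^{m\ell}\to[-1,1]$, let $\bar g$ be the average of $g$, and define $R_g$ by
$$\Pr[R_g=(\pi,\rho)]=2^{-n}\cdot\frac{1+\theta\,2^c\,\sigma(\pi)\,g(\rho)}{1+\theta\bar g}.$$
The *quorum source* $\mathcal Q_n$ is the family of all $R_g$.

The numerator lies in $[1-\gamma,1+\gamma]$ and has average $1+\theta\bar g$, so $R_g$ is a probability distribution. For every real function $\Phi$ of the sample,
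$$\mathbb E[\Phi(R_g)]=\frac{\mathbb E[\Phi(U_n)]+\theta\,\mathbb E_\rho\big[g(\rho)\sum_\pi\sigma(\pi)\Phi(\pi,\rho)\big]}{1+\theta\bar g},\tag{1}$$
where $\rho$ on the right is uniform.

**Lemma 2.**

(a) *$U_n\in\mathcal Q_n\subseteq\mathcal{SV}(\gamma,n)$.*

(b) *For every $E\subseteq\{0,1\}^n$, with $p=\Pr[U_n\in E]$, some $R\in\mathcal Q_n$ satisfies*
$$\Pr[R\in E]\ge p+\frac{\theta}{1+\theta}\min(p,1-p).$$

(c) *Every $\mathrm{Ext}:\{0,1\}^n\to\{0,1\}$ has bias at least $\theta/2$ on $\mathcal Q_n$.*

*Proof.* (a) The choice $g=0$ gives $U_n$. Under any $R_g$, the probabilities of two strings have ratio at most $\frac{1+\gamma}{1-\gamma}$. The same then holds for the two one-bit extensions of any prefix, which is the SV condition.

(b) The number $a(\rho)=\sum_\pi\sigma(\pi)\mathbf 1[(\pi,\rho)\in E]$ is an integer. Set $g(\rho)=1$ if $a(\rho)\ge1$, and $g(\rho)=-1$ if $a(\rho)\le0$. In both cases $g(\rho)(a(\rho)-p)\ge\min(p,1-p)$. By (1),
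$$\Pr[R_g\in E]-p=\frac{\theta\,\mathbb E_\rho[g(\rho)(a(\rho)-p)]}{1+\theta\bar g}\ge\frac{\theta}{1+\theta}\min(p,1-p).$$

(c) Let $E$ be the preimage of a most likely value of $\mathrm{Ext}(U_n)$, so that $p\ge\frac12$. By (b), some $R$ gives $E$ probability at least
$$p+\frac\theta{1+\theta}(1-p)\ge\frac12+\frac{\theta}{2(1+\theta)}.$$
The bias is therefore at least $\theta/(1+\theta)\ge\theta/2$. $\square$

## 4 On the Possibility of Private Computation without Extraction

We now prove our main result.

**Theorem 1.** *Fix $m$ and a $Q^2$ structure $\mathcal A$. There is a constant $\kappa=\kappa(m)$ such that the following holds for all $0<\gamma<1$ and $\ell\ge1$, with $n=m^2(m+1)+m\ell$.*

(a) *The source $\mathcal Q_n$ contains $U_n$ and is contained in $\mathcal{SV}(\gamma,n)$. Every one-bit extractor has bias at least $\frac\gamma2\,4^{-m^2(m+1)}$ on it.*

(b) *Every function with a circuit of size $s\le\ell/\kappa$ has a plain $(\mathcal Q_n,\mathcal A,0)$-private protocol that runs in time polynomial in $s$.*

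The source does not depend on the circuit, and the parties may receive different outputs of any length. Part (a) is Lemma 2. For part (b) we describe the protocol, and then prove correctness, privacy under uniform coins, and privacy under $\sigma$.

**MASKED CIRCUITS.** We use masked evaluation in the style of Beaver [Bea91], with gate tables as in [DNNR17] and replicated secret sharing [ISN87].

Every wire $e$ has an independent uniform mask $\lambda_e\in\{0,1\}$. If $e$ carries the value $v_e(x)$, its *masked value* is $z_e=v_e(x)\oplus\lambda_e$. A gate $G$ with input wires $e_1,e_2$ and output wire $e_3$ has the table
$$\Gamma_G(\alpha,\beta)=G(\alpha\oplus\lambda_{e_1},\beta\oplus\lambda_{e_2})\oplus\lambda_{e_3},\qquad\alpha,\beta\in\{0,1\}.$$
Thus $\Gamma_G(z_{e_1},z_{e_2})=z_{e_3}$. Each table entry is split independently into bits indexed by the sets $S\in\mathcal A$. These *shares* are uniform subject to their XOR being the entry.

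The *key* $K_i$ of party $i$ contains the masks of its own input and output wires, and all shares whose index $S$ does not contain $i$. For fixed $m$, the keys can be computed by a circuit of size $O(s)$ from a uniform string $\omega$ of $O(s)$ bits.

**DELEGATION PATHS.** When running the protocol, a party replaces any of its selectors that is not a quorum by $[m]$. No replacement occurs when $\sigma(\pi)\ne0$.

**Definition 5.** A *path* of length $k\ge1$ is a sequence $u=(j_1,\dots,j_k)$ of distinct parties with $\{j_1,\dots,j_{k-1}\}\in\mathcal A$. Its *client* is $j_1$, its *host* is $j_k$, and its quorum is $Q(u)=Q_{j_k,k}$. It is *terminal* if $\{j_1,\dots,j_k\}\notin\mathcal A$.

*Active* paths are defined recursively. Every path of length 1 is active. If $u$ is active and not terminal, then its *child* $(u,j)$ is active for every $j\in Q(u)$ that does not occur in $u$.

**THE PROTOCOL.** Each step takes a fixed number of rounds, and messages in Steps 2–4 are labeled by their path. Writing to one quorum and reading from another, as in Steps 1 and 3, is a standard device from distributed computing (see, e.g., [ABD95]).

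0. *Preprocess.* Party $i$ reads a string $\omega_i$ from $\rho_i$. Using further bits of $\rho$ as coins, the parties run the protocol of Fact 1 on inputs $\omega_1,\dots,\omega_m$, so that party $i$ obtains $K_i(\omega)$ for $\omega=\omega_1\oplus\dots\oplus\omega_m$.
1. *Store.* Party $i$ sends the masked values of its input wires to every member of $Q_{i,0}$.
2. *Delegate.* For $k=1,\dots,m-1$, the host of each active non-terminal path of length $k$ notifies the hosts of its active children.
3. *Evaluate.* The host of each active terminal path $u$ runs a separate session with the members of $Q(u)$.
   - It asks each member for the values that member received in Step 1.
   - For each gate $G$ in topological order, it sends $(z_{e_1},z_{e_2})$ to each member, who returns the shares it holds of $\Gamma_G(z_{e_1},z_{e_2})$. The host XORs one copy of each share to obtain $z_{e_3}$.
   - The *answer* of $u$ is the list of masked values on the output wires of its client.
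4. *Return.* For $k=m,\dots,2$, the host of each active path of length $k$ sends its answer to the host of the parent path, who adopts it as the parent's answer. Finally, party $i$ unmasks the answer of the path $(i)$.

Step 0 depends only on $\rho$. It uses at most $\kappa s$ bits of each $\rho_i$, for a suitable $\kappa(m)$. The number of paths depends only on $m$, so the running time is polynomial in $s$.

**Lemma 3.** *For all $x$ and $r$, the answer of every active path is the list of masked values on its client's output wires. In particular, the protocol is correct.*

*Proof.* Let $u$ be active and terminal. The quorum $Q(u)$ meets every $Q_{i,0}$, so the host obtains all masked inputs. For every $S\in\mathcal A$, the quorum has a member outside $S$, so the host obtains every share of each entry it requests. By induction over the gates, it computes every $z_e$.

If $u$ is active and not terminal, its parties form a member of $\mathcal A$, which cannot contain $Q(u)$. Hence $u$ has an active child. All children have the same client as $u$, so the claim follows by downward induction on the length. $\square$

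**Lemma 4.** *The protocol is $(\{U_n\},\mathcal A,0)$-private.*

*Proof.* Fix $T\in\mathcal A$ and $x$, and let $K_T=(K_i)_{i\in T}$. Let $Z$ consist of all masked values $z=(z_e)_e$, together with all shares of the entry $\Gamma_G(z_{e_1},z_{e_2})$ for every gate $G$.

We first show that the distribution of $(K_T,Z)$ depends only on $(x_T,f_T(x))$. Let $W$ be the list of all shares, of all table entries, whose index is not $T$. It is uniform and independent of the masks, so $(z,W)$ is uniform for every $x$. Moreover, $(K_T,Z)$ is a fixed function of $(z,W,x_T,f_T(x))$:

- Every share in $K_T$ occurs in $W$.
- Every mask in $K_T$ equals $z_e\oplus v_e(x)$ for an input or output wire $e$ of $T$.
- The share with index $T$ of $\Gamma_G(z_{e_1},z_{e_2})$ is the XOR of $z_{e_3}$ and the other shares of that entry.

Next, let $P_T$ consist of $\rho_T$ and the messages received by $T$ in Step 0. Since $T\ne[m]$, the string $\omega$ is independent of $(\omega_i)_{i\in T}$. By Fact 1, the conditional distribution of $P_T$ given $\omega$ therefore depends only on $K_T(\omega)$. For fixed $x$, the value $Z$ is a function of $\omega$. Hence the distribution of $(P_T,Z)$ also depends only on $(x_T,f_T(x))$.

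Finally, $\pi$ is independent of $(P_T,Z)$, and all messages in Steps 1–4 are determined by $\pi$ and $Z$. $\square$

The next lemma is the core of the proof. In it the masks and shares are fixed, and privacy comes only from cancellation.

**Lemma 5.** *Fix any $\rho$, any $T\in\mathcal A$, and any real function $\psi$ on views. Then*
$$\sum_\pi\sigma(\pi)\,\psi\big(\mathrm{View}_T(x;\pi,\rho)\big)\tag{2}$$
*depends on $x$ only through $(x_T,f_T(x))$.*

*Proof.* Fix $x$, so that all masked values and shares are fixed. Only terms in which every selector is a quorum contribute to (2). Call the parties in $\overline T$ *outsiders*.

Consider a selector $Q_{i,k}$ of an outsider $i$. Suppose that, for every setting of the other selectors still being summed over, the view of $T$ depends on the quorum $Q_{i,k}$ only through $Q_{i,k}\cap T$. By Lemma 1, summing over $Q_{i,k}$ with weight $w(Q_{i,k})$ is then the same as substituting $Q_{i,k}=\overline T$ and dropping that weight. We call this *freezing* the selector. We freeze all the outsiders' selectors, one at a time, in order of decreasing level.

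*Claim 1.* Let $k\ge1$ and $i\notin T$. If the outsiders' selectors of all levels greater than $k$ are frozen, then $Q_{i,k}$ can be frozen.

This selector is used only by paths of length $k$ hosted by $i$. Which of these are active is determined by lower levels. Let $u$ be an active one. By Lemma 3, its answer does not depend on $Q_{i,k}$, so neither do the messages sent back along its ancestors.

Suppose $u$ is terminal. A member of $T$ takes part in its session exactly when it belongs to $Q_{i,k}\cap T$. It then receives a request and the masked inputs of all gates. These messages are the same for every quorum.

Suppose $u$ is not terminal. The set $Q_{i,k}\cap T$ determines which children hosted in $T$ are active. The messages of these children and their descendants have no further dependence on $Q_{i,k}$. A child hosted by an outsider has length $k+1$, so its quorum is $\overline T$. By induction, all its active descendants are hosted by outsiders and have quorum $\overline T$. Activating such a child therefore causes no message to be sent to $T$. This proves Claim 1.

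We can thus freeze the outsiders' selectors of levels $m,m-1,\dots,1$. After this, an outsider delegates only to outsiders. Consequently,
$$\text{every active path hosted in }T\text{ lies entirely in }T.\tag{3}$$

*Claim 2.* For every $i\notin T$, the selector $Q_{i,0}$ can now be frozen.

Subsets of $T$ belong to $\mathcal A$, so a path lying in $T$ is not terminal. By (3), every active terminal path is hosted by an outsider, and so its quorum is $\overline T$. Hence $T$ takes no part in Step 3. The messages of Steps 2 and 4 do not depend on $Q_{i,0}$, by Definition 5 and Lemma 3. In Step 1, what $T$ receives from $i$ depends only on $Q_{i,0}\cap T$. This proves Claim 2.

Let $\pi^*$ set all the outsiders' selectors to $\overline T$. We have shown that (2) equals
$$\sum_{\pi_T}\Big(\prod_{i\in T}\prod_{k=0}^m w(Q_{i,k})\Big)\,\psi\big(\mathrm{View}_T(x;(\pi_T,\pi^*),\rho)\big).$$
In each of these executions, $T$ receives only the following:

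- in Step 0, messages determined by $\rho$;
- in Step 1, masked inputs of members of $T$;
- in Step 2, notifications determined by the selectors;
- in Step 4, answers for paths hosted in $T$. By (3) their clients are in $T$, so these are masked outputs of members of $T$.

The senders, labels and rounds in Steps 1–4 are determined by the selectors. Thus each view is a function of $\rho$, $\pi_T$, $x_T$ and $f_T(x)$. $\square$

*Proof of Theorem 1(b).* Correctness is Lemma 3. Fix $R_g\in\mathcal Q_n$, a coalition $T\in\mathcal A$ and a real function $\psi$ on views. Apply (1) to $\Phi(r)=\psi(\mathrm{View}_T(x;r))$.

By Lemma 4, the first term of the numerator depends on $x$ only through $(x_T,f_T(x))$. By Lemma 5, so does the second. The denominator does not involve $x$. As $\psi$ is arbitrary, the distribution of $\mathrm{View}_T(x;R_g)$ depends on $x$ only through $(x_T,f_T(x))$. $\square$

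*Remark 1.* If $g$ takes values $\pm1$ and has mean zero, the marginal of $\rho$ under $R_g$ is a $\theta$-biased halfspace distribution, and every such distribution arises in this way. These are the distributions used in [DOPS04] and [DY15, Lemma 1(b)] to rule out privacy from SV sources. Theorem 1 shows that appending a constant number of suitably correlated bits to them makes perfectly private computation possible, while extraction remains impossible.

## 5 On the Necessity of Extraction without an Honest Majority

When $\mathcal A$ is not $Q^2$, general private computation is impossible in the plain model even with uniform coins [HM00]. It becomes possible with a dealer who has uniform coins [Bea91]. We therefore allow a dealer in this section.

Let $\mathrm{Disj}_b$ be the function in which each party holds $b$ bits, and all parties learn whether the bitwise AND of the $m$ inputs is $0^b$.

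**Theorem 2.** *Suppose $\mathcal A$ is not $Q^2$, and $\mathrm{Disj}_b$ has an $(\mathcal R_n,\mathcal A,\delta)$-private protocol with a dealer. Let $n\ge2$ and $0<\varepsilon<1$, and assume $b\ge\log n+2\log(1/\varepsilon)$. Put $k=\lfloor b-2\log(1/\varepsilon)\rfloor$. Then some $\mathrm{Ext}:\{0,1\}^n\to\{0,1\}^k$ satisfies*
$$\mathrm{SD}(\mathrm{Ext}(R),U_k)\le\varepsilon+2\delta\quad\text{for all }R\in\mathcal R_n.$$

*Proof.* Since $\mathcal A$ is closed under subsets and $m\ge2$, we can partition $[m]$ into nonempty sets $T_0,T_1\in\mathcal A$. Give one party in $T_0$ the input $x$, one party in $T_1$ the input $y$, and everyone else $1^b$. Let $\tau(x,y;r)$ be the transcript of messages between the two sides. It is determined by the view of either side. Write $\bar x$ for the bitwise complement of $x$.

First, the map $x\mapsto\tau(x,\bar x;r)$ is injective for every $r$, by the usual fooling-set argument. Suppose $x$ and $x'$ give the same transcript. By induction on rounds, on inputs $(x,\bar x')$ side $T_0$ behaves as on $(x,\bar x)$ and side $T_1$ behaves as on $(x',\bar x')$. Correctness gives $x\wedge\bar x'=0^b$. Symmetrically $x'\wedge\bar x=0^b$, so $x=x'$.

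Second, the inputs $(x,\bar x)$, $(0^b,\bar x)$ and $(0^b,0^b)$ have the same output. Applying privacy for $T_1$ and then for $T_0$ gives
$$\mathrm{SD}\big(\tau(x,\bar x;R),\tau(0^b,0^b;R)\big)\le2\delta\quad\text{for all }x\text{ and }R\in\mathcal R_n.\tag{4}$$

The rest is the argument of [BD07]. Let $h$ be a uniformly random function from transcripts to $\{0,1\}^k$, and let $X$ be uniform on $\{0,1\}^b$. Fix $r$ and $B\subseteq\{0,1\}^k$. By injectivity and Hoeffding's inequality, the probability over $h$ that
$$\Pr_X[h(\tau(X,\bar X;r))\in B]>|B|2^{-k}+\varepsilon$$
is at most $\exp(-2\varepsilon^22^b)$. There are $2^{n+2^k}\le2^{2\varepsilon^22^b}$ pairs $(r,B)$. Hence some $h$ makes $h(\tau(X,\bar X;r))$ $\varepsilon$-close to uniform for every $r$.

Define $\mathrm{Ext}(r)=h(\tau(0^b,0^b;r))$. Averaging over $r\leftarrow R$ and applying (4) gives the bound. $\square$

We can now state the dichotomy.

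**Definition 6.** A structure $\mathcal A$ *forces extraction* if the following holds for every sequence of sources $\mathcal R^{(b)}$ whose sample lengths are polynomially bounded in $b$. If $\mathrm{Disj}_b$ has an $(\mathcal R^{(b)},\mathcal A,0)$-private protocol with a dealer for every $b$, then these sources have one-bit extractors whose bias tends to 0.

**Corollary 1.** *For fixed $m$, a structure $\mathcal A$ forces extraction if and only if it is not $Q^2$. In particular, privacy against $t$ semi-honest parties forces extraction if and only if $t\ge m/2$.*

*Proof.* If $\mathcal A$ is not $Q^2$, apply Theorem 2 with $\varepsilon=2^{-b/4}$. For large $b$ this extracts $\lfloor b/2\rfloor$ bits with error $2^{-b/4}$. If $\mathcal A$ is $Q^2$, apply Theorem 1 with $\gamma=\frac12$ and $\ell=O(b)$. $\square$

## 6 No Fixed Function Requires Extraction

Theorem 2 needs inputs longer than $\log n$. One might hope that some small but powerful task, such as oblivious transfer, forces extraction for every sample length. We show that this is false when a dealer is allowed.

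**Theorem 3.** *For every $0<\eta<1$ there are sources $\mathcal C_1,\mathcal C_2,\dots$, each containing the uniform distribution, with the following properties.*

(a) *Every one-bit extractor has bias at least $1-\eta$ on each $\mathcal C_q$.*

(b) *For every $m$-party function $f$ and all sufficiently large $q$, there is a protocol for $f$ with a dealer that is perfectly private for $\mathcal C_q$ against all coalitions.*

The sample length of $\mathcal C_q$ grows like a tower in $q$, so this result makes no efficiency claim.

*Proof.* Define recursively
$$L_j=\lceil2^{j+1}/\eta\rceil,\qquad C_j=2^{(M_1\cdots M_{j-1})^2},\qquad M_j=\text{the least power of two above }L_j^{C_j}.$$
Block $j$ of the sample encodes a pair $(a_0,a_1)\in\mathbb Z_{M_j}^2$. If the entries are equal, we replace $a_1$ by $a_0+1$. We call the resulting pair of distinct elements a *pair key*.

A distribution on a block is *balanced* if the two entries of its pair key are identically distributed. Then $v\mapsto a_v$ is a perfect encryption of a bit $v$, as in [DS02]. Let $\mathcal C_q$ consist of the distributions on the first $q$ blocks under which the blocks are independent and balanced. The uniform distribution is one of them.

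(a) We use the Erdős–Szekeres argument. Suppose the increasing pairs of an ordered set of size $M>L^C$ are colored with $C$ colors. Then there is an increasing monochromatic path with $L$ edges. Indeed, label each point by the vector giving, for each color, the length of the longest increasing path of that color ending there. Distinct points get distinct labels, so not all labels lie in $\{0,\dots,L-1\}^C$.

Set $F_q=\mathrm{Ext}$. For $j=q,\dots,1$, suppose $F_j$ is a Boolean function of the first $j$ blocks. Color each pair $a<a'$ in $\{0,\dots,M_j-1\}$ by the function $F_j(\,\cdot\,,(a,a'))$ of the first $j-1$ blocks. There are at most $C_j$ colors. Take an increasing monochromatic path with $L_j$ edges, and let $F_{j-1}$ be its color.

Close this path into a directed cycle with one extra edge. Let block $j$ be a uniform edge of the cycle, independently of the other blocks. This distribution is balanced.

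With probability at least $1-\sum_j1/(L_j+1)\ge1-\eta/2$, no block is an extra edge. In that case $\mathrm{Ext}$ equals the constant $F_0$. So its bias is at least $1-\eta$.

(b) We first share a string $v^{(1)}$ among the $m$ parties. For $i=1,\dots,m-1$, give party $i$ one fresh pair key for each bit of $v^{(i)}$. Let $v^{(i+1)}$ be the list of encryptions of those bits, written in fixed-length binary. Give $v^{(m)}$ to party $m$. Together, the shares determine $v^{(1)}$.

Any $m-1$ shares have a distribution that does not depend on $v^{(1)}$. This is clear if share $m$ is missing. If share $i<m$ is missing, condition on the earlier shares. By balance and independence, the distribution of $v^{(i+1)}$ does not depend on $v^{(i)}$. The later shares are functions of $v^{(i+1)}$ and independent keys.

We now use a one-time truth table, following [IKM+13]. Let $f$ have $b$ input bits in total, written $\xi_1,\dots,\xi_b$. The dealer gives the $j$-th pair key $(a^j_0,a^j_1)$ to the owner of $\xi_j$. Define the *address* of an input $\xi$ as
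$$\alpha(\xi)=(a^1_{\xi_1},\dots,a^b_{\xi_b}).$$
Distinct inputs have distinct addresses.

For every $\alpha\in\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_b}$ and every party $i$, the dealer shares a string $y_{\alpha,i}$. It is $f_i(\xi)$ if $\alpha=\alpha(\xi)$ for some $\xi$, and otherwise the zero string of the same length. These sharings use disjoint sets of later blocks, allocated in advance. Only finitely many blocks are needed.

In the protocol, the owner of $\xi_j$ sends $a^j_{\xi_j}$ to everyone. Every party then sends its share of $y_{\alpha(\xi),i}$ to party $i$, who reconstructs $f_i(\xi)$.

Privacy is trivial for $T=[m]$. Otherwise, condition on the first $b$ blocks. The sharings are then independent. Those opened to $T$ have distributions determined by $\alpha(\xi)$ and $f_T(\xi)$. In every other sharing $T$ misses a share, so what it sees has a fixed distribution.

The conditional distribution of the view is therefore determined by the inputs and outputs of $T$, its pair keys among the first $b$, and $\alpha(\xi)$. By balance and independence, the joint distribution of those pair keys and $\alpha(\xi)$ depends only on the inputs of $T$. $\square$

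## 7 Comparing Privacy Tasks and Notions of Extraction

Table 1 places our results next to the closest earlier ones.

| Task | Sample length $n$ | Is extraction forced? |
|---|---|---|
| Encrypting $b$ bits [BD07] | $\mathrm{poly}(b)$ | Yes, nearly $b$ bits |
| 2-out-of-2 sharing of $b$ bits [Agg26] | $b+2$ | No, bias $\ge1/3$ |
| All circuits of size $s$, $Q^2$, plain (Theorem 1) | $O(s)$ | No, bias $\ge\gamma2^{-O(m^3)}$ |
| $\mathrm{Disj}_b$, not $Q^2$, with a dealer (Theorem 2) | $\mathrm{poly}(b)$ | Yes, nearly $b$ bits |
| Any fixed function, all coalitions, with a dealer (Theorem 3) | unrestricted | No, bias $\ge1-\eta$ |

**Table 1.** Extraction implied by perfect privacy. The last three rows concern a fixed number $m$ of semi-honest parties.

*Remark 2.* Dodis and Yao [DY15, Theorem 7] derive from privacy an extractor that may output a failure symbol $\bot$. The quorum source has very good extractors of this kind.

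Assume that every single party is corruptible. Let $\mathrm{Ext}_i(\pi,\rho)=\rho$ if $i$ belongs to the quorum used by party 1 in Step 1, and $\bot$ otherwise. By Lemma 1 with $T=\{i\}$, the values of $\pi$ on which $\mathrm{Ext}_i$ succeeds have total $\sigma$-weight zero. By (1), under every $R_g$ its output is therefore exactly uniform conditioned on success. It succeeds with probability at least $1/(2+2\theta)$, and on every sample at least one $\mathrm{Ext}_i$ succeeds.

So there are $m$ error-free weak extractors, each returning all but $O(1)$ bits of the sample, that never all fail. By Lemma 2, they still cannot be combined into one bit of vanishing bias.

*Remark 3.* We leave two questions open. Does Theorem 1 extend to malicious parties? The proof of Lemma 5 relies on the coalition opening only the sessions that were delegated to it. And how large can the bias in Theorem 1 be made while the sample length stays polynomial?
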